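# Sharp limits on Euclidean encodings for categorical distance correlation screening

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far categorical distance correlation screening can be improved by the choice of Euclidean encodings. We measure the loss by the sample size relative to Pearson's chi-squared screening, for tables of fixed size, local dependence, independent irrelevant features, and $1\ll\log S\ll n$, where $S$ is the number of features and $n$ the sample size. For $I\times J$ tables with $I,J\ge3$, the minimax loss at the least favorable marginals is exactly $\kappa_I\kappa_J$, as a supremum, where $\kappa_I=\sqrt{2(I-1)(I-2)}-(I-2)$. For every pair of marginals, we find the minimax loss up to absolute constants, with an explicit encoding that attains this order. We do the same for a known diagonal dependence pattern. There the best encoding still loses a factor of order $I/\log I$ when one category has probability $1/2$ and the others are equally likely. For this marginal, we also give finite-sample lower bounds that cover sparse tables, assuming $\log S\gtrsim\log^2I$ and $n\gtrsim I\log S$.

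## 1 Introduction

Many categorical variables have one common level and a long list of rare ones, as happens with country of birth, diagnosis codes and haplotypes. Their association with a response can be screened by Pearson's statistic (Huang et al., 2014) or by distance correlation (Székely et al., 2007; Li et al., 2012). The second approach requires an encoding, which places the categories at points of a Euclidean space. Let $X$ and $Y$ have joint probabilities $\pi_{ij}$, marginals $p$ and $q$, and encodings $u=(u_1,\dots,u_I)$ and $v=(v_1,\dots,v_J)$. With $\Delta=\pi-pq^T$, the two measures are

$$
\chi^2(\Delta)=\sum_{i,j}\frac{\Delta_{ij}^2}{p_iq_j},\qquad
\mathrm{dCov}^2(\Delta)=\sum_{i,j,k,l}\Delta_{ij}\Delta_{kl}\,\|u_i-u_k\|\,\|v_j-v_l\|. \tag{1}
$$

Zhang (2019, 2025) and Berrett & Samworth (2021) studied the one-hot case. Zhang (2026) allowed general encodings, derived the limiting distributions, and proved screening consistency. That paper left the optimal encoding open, and suggested non-Euclidean distances and data-dependent encodings as further directions.

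Several related facts are known. Distance covariance is a kernel statistic (Sejdinovic et al., 2013), and its kernel can be selected from a list of candidates to improve power (Hua et al., 2014). A given kernel can be inefficient against alternatives separated in chi-squared divergence, which can be repaired by modifying its spectrum (Balasubramanian et al., 2021). Heavy categories also hamper unweighted $L_2$ statistics (Diakonikolas & Kane, 2016). These results do not say which spectra an encoding can produce. The difficulty is that the distances in Equation 1 are Euclidean and unsquared, which is a nonlinear restriction on the kernel.

We optimize over all encodings in all dimensions. A sharp geometric inequality gives the exact minimax loss for every table size. Two elementary functions of the marginal then describe the best attainable performance, one for an unknown dependence pattern and one for a known diagonal pattern. To our knowledge, these quantities have not been determined in the literature.

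Section 2 defines the loss and states the results. Section 3 evaluates them on examples, including the marginals simulated by Zhang (2026). Section 4 discusses their scope, and the Appendix contains the proofs.

## 2 Methods

### 2.1 The loss of an encoding

Throughout, all marginal probabilities are positive, and the categories are labeled so that $p_1\ge\dots\ge p_I$. An encoding consists of distinct points, and $d_{ik}=\|u_i-u_k\|$. On the space $V=\{\nu\in\mathbb R^I:\sum_i\nu_i=0\}$, define

$$
\mathcal E_u(\nu)=-\sum_{i,k}\nu_i\nu_kd_{ik},\qquad \|\nu\|_p^2=\sum_i\frac{\nu_i^2}{p_i}.
$$

The form $\mathcal E_u$ is positive definite on $V$ (Schoenberg, 1937). Let $\lambda_1\ge\dots\ge\lambda_{I-1}>0$ be its eigenvalues relative to $\|\cdot\|_p^2$. Up to sign, these are the weights in Theorem 1 of Zhang (2026). There are centered orthonormal functions $\phi_a\in L^2(p)$ with $\mathcal E_u(\nu)=\sum_a\lambda_a(\nu^T\phi_a)^2$. Define $\mu_b$ and $\psi_b$ from $(v,q)$ in the same way.

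For every matrix $\Delta$ with zero row and column sums, we have

$$
\chi^2(\Delta)=\sum_{a,b}z_{ab}^2,\qquad \mathrm{dCov}^2(\Delta)=\sum_{a,b}\lambda_a\mu_bz_{ab}^2,\qquad z_{ab}=\phi_a^T\Delta\psi_b. \tag{2}
$$

In particular, $\mathrm{dVar}^2(X)=\sum_a\lambda_a^2$. As usual, $\mathrm{dCor}^2=\mathrm{dCov}^2/\{\mathrm{dVar}(X)\mathrm{dVar}(Y)\}$, and hats denote maximum likelihood estimates. For $\Delta\neq0$, we define the *loss*

$$
L(u,v;\Delta)=\frac{\lambda_1\mu_1\,\chi^2(\Delta)}{\mathrm{dCov}^2(\Delta)}\ \ge 1.
$$

To interpret it, consider $n$ independent observations of $(X^1,\dots,X^S,Y)$ under the following conditions.

- **(C1)** All features have marginal $p$ and encoding $u$. The irrelevant features $X^2,\dots,X^S$ are independent of each other and of $(X^1,Y)$.
- **(C2)** The quantities $p,q,u,v,\Delta$ and $\rho>0$ are fixed, $S\to\infty$, and $\log S=o(n)$. The table of $(X^1,Y)$ is $pq^T+\delta_n\Delta$, where $n\chi^2(\delta_n\Delta)=2\rho\log S$.

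We say that a statistic *succeeds* if its value at $X^1$ is strictly the largest. Otherwise, no cutoff recovers the true model.

**Lemma 1.** *Under (C1) and (C2), the success probability of $\widehat{\mathrm{dCor}}{}^2$ tends to one if $\rho>L(u,v;\Delta)$ and to zero if $\rho<L(u,v;\Delta)$. For Pearson's statistic, the same holds with $1$ in place of $L$.*

Thus $L$ is a ratio of required sample sizes. Lemma 1 is the usual local Bahadur efficiency calculation (Nikitin, 1995; see also Baringhaus & Grübel, 2026) in screening form, and we do not claim it as new (proof in 5.1).

**Remark 1.** Lemma 1 also holds for the bias-corrected estimate. It further holds for encodings that are continuous functions of the sample marginals and have distinct points at $(p,q)$, such as midranks divided by $n$.

By Equation 2, $\max_\Delta L=(\lambda_1/\lambda_{I-1})(\mu_1/\mu_{J-1})$. The minimax loss at given marginals is therefore

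$$
\inf_{u,v}\max_{\Delta}L(u,v;\Delta)=\kappa(p)\kappa(q),\qquad \kappa(p)=\inf_u\frac{\lambda_1}{\lambda_{I-1}}. \tag{3}
$$

### 2.2 The exact minimax loss

For $N\ge2$ and $I\ge3$, put

$$
\gamma_N=\sqrt{2-2/N}-1,\qquad \kappa_I=1+(I-1)\gamma_{I-1}=\sqrt{2(I-1)(I-2)}-(I-2).
$$

Our lower bounds on $\kappa(p)$ come from the following inequality (proof in 5.2).

**Lemma 2.** *Let $m\ge2$, let $u_1,\dots,u_m$ be Euclidean vectors, and let $K_{ik}=\|u_i\|+\|u_k\|-\|u_i-u_k\|$. If $K-\mathrm{Id}$ is positive semidefinite, then*

$$
\sum_{i,k}K_{ik}\ge m\,\kappa_{m+1}.
$$

*Equality holds for a regular simplex with unit edges centered at the origin.*

The upper bounds come from placing the categories on equiangular rays (proof in 5.3).

**Lemma 3.** *Let $e_1,\dots,e_N$ be unit vectors at a common distance $s>0$ from each other, and let $u_i=r_ie_i$ with $r_i>0$. Then*

$$
r_i+r_k-d_{ik}=sr_i\mathbf 1\{i=k\}+G(r_i,r_k),\qquad G(r,r')=r+r'-\sqrt{(r-r')^2+s^2rr'}.
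$$

*The kernel $G$ is positive semidefinite and nondecreasing in each argument, and $G(r,r)=(2-s)r$.*

Together, the two lemmas give the first main result (proof in 5.4).

**Theorem 1.** *Let $I\ge3$.*

*(a) Over all marginals on $I$ categories, $\sup_p\kappa(p)=\kappa_I$.*

*(b) If $p_2=\dots=p_I$, then $\kappa(p)=\max\{1,\ p_1\kappa_I\}$.*

*(c) We have $\kappa(p)=1$ if and only if $\sum_ip_i^2\le1/(I-2)$.*

*(d) Let $e_1,\dots,e_I$ be the vertices of a regular simplex centered at the origin. The encoding $u_i=e_i/p_i$ satisfies*

$$
\lambda_1/\lambda_{I-1}\le1+\gamma_I\sum_{i<k}|p_i-p_k|.
$$

For $I,J\ge3$, the supremum of the minimax loss over the marginals is thus $\kappa_I\kappa_J$. This is asymptotic to $(3-2\sqrt2)IJ$ as $I,J\to\infty$. The loss is proportional to the number of cells, even though the encodings may depend on the true marginals.

**Remark 2.** A lossless encoding has $d_{ik}\propto1/p_i+1/p_k$. Its points are the centers of mutually tangent spheres with curvatures proportional to $p_i$. The boundary case in (c) is the classical Descartes–Soddy–Gosset relation for such spheres (see Lagarias et al., 2002).

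### 2.3 Near-optimal encodings for every marginal

Let $h(p)$ be the largest integer $h\ge1$ such that some interval $[t/2,t]$ with $t\le p_1/h$ contains at least $h$ of the probabilities $p_i$. In words, there are $h$ categories of similar frequency, each at least $h$ times rarer than the most common one. This index determines $\kappa(p)$ up to absolute constants (proof in 5.5).

**Theorem 2.** *For every $I\ge2$ and every $p$,*

$$
h(p)/8\le\kappa(p)\le7h(p).
$$

*The upper bound is achieved by $u_i=e_i/\min(p_i,\tau)$, where the $e_i$ are orthonormal and $\tau=p_1/\{h(p)+1\}$.*

A rescaled one-hot encoding is therefore minimax up to a constant. Imbalance causes a large unavoidable loss only when many rare categories have similar frequencies.

### 2.4 Encodings chosen with knowledge of the dependence

In Equation 3, the dependence pattern is chosen after the encodings. We now fix the pattern first. Take $q=p$ and

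$$
\Delta^\circ=\mathrm{diag}(p)-pp^T.
$$

Under $pp^T+\delta\Delta^\circ$, the response copies the feature with probability $\delta$ and is otherwise drawn independently. Define

$$
R(p)=\frac1{p_1}+\sum_{i=1}^I\frac{p_i}{T_i},\qquad T_i=\sum_{k\ge i}p_k.
$$

This quantity limits how many eigenvalues can be comparable to the largest one (proof in 5.6).

**Theorem 3.** *For every $I\ge2$, every $p$ and every encoding, $\sum_a\lambda_a\le(2+\sqrt2)R(p)\lambda_1$. Moreover,*

$$
\frac{I-1}{(2+\sqrt2)R(p)}\le\inf_{u,v}L(u,v;\Delta^\circ)\le\frac{320\,(I-1)}{R(p)}.
$$

For example, let $m=I-1$ and

$$
p^*=\Big(\frac12,\frac1{2m},\dots,\frac1{2m}\Big).
$$

Then $R(p^*)=5/2+\sum_{j\le m}1/j$. Under any encoding, only $O(\log I)$ eigenvalues are comparable to $\lambda_1$, and the best loss for the known pattern $\Delta^\circ$ has order $I/\log I$.

### 2.5 Large and sparse tables

Under (C2) all expected cell counts diverge, whereas distance correlation is often recommended for sparse tables. The next theorem allows $n$ to be much smaller than the number of cells (proof in 5.7).

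Let $p=q=p^*$, with $m$ a multiple of four. Let $\mathcal F$ consist of the tables $\pi_{ij}=p_ip_j(1+f_ig_j)$, where $f_1=g_1=0$ and each of $f,g$ has $m/4$ entries equal to $1$, $m/4$ equal to $-1$, and the rest zero. All these tables have $\chi^2=1/16$.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Assume (C1) with these marginals, $\log S\ge C\log^2m$, and $n\ge Cm\log S$.*

*(a) Let $(X^1,Y)$ have table $pp^T+\Delta^\circ/(2m)$. If $n\le cm^2\log S/\log m$, then under every pair of nonrandom encodings, $\widehat{\mathrm{dCor}}{}^2$ succeeds with probability at most $0.1$. The count of observations with $X^s=Y\ne1$ succeeds with probability at least $0.9$.*

*(b) If $n\le cm^2\log S$, then for every pair of nonrandom encodings there is a table in $\mathcal F$ at which $\widehat{\mathrm{dCor}}{}^2$ succeeds with probability at most $0.1$.*

*(c) At every table in $\mathcal F$, one-hot screening succeeds with probability at least $0.9$ if $n\ge Cm^2\log S$. The statistic $\max_{f,g\in\{\pm1\}^I}f^T\widehat\Delta g$ does so whenever $n\ge C(m+\log S)$, with no other restriction on $n$ or $S$.*

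The last statistic is the sample distance covariance maximized over all $\pm1$ scores. On $\mathcal F$, fitting the scores to the joint table reduces the required sample size from order $m^2\log S$ to at most order $m+\log S$.

## 3 Examples

The numbers in this section are analytic bounds rather than simulation results. The Rayleigh quotient of the contrast between categories $i$ and $k$ is $2d_{ik}/(p_i^{-1}+p_k^{-1})$. The one-hot, equally spaced ordinal and equally spaced semicircle encodings all have $d_{12}=d_{I-1,I}$, so each satisfies

$$
\frac{\lambda_1}{\lambda_{I-1}}\ge\frac{p_{I-1}^{-1}+p_I^{-1}}{p_1^{-1}+p_2^{-1}}. \tag{4}
$$

The table below bounds the worst-case loss for the two marginals simulated by Zhang (2026), with $q=p$. By Theorem 1(c), neither marginal admits a lossless encoding.

| Marginal | Each of the three standard encodings | Encoding of Theorem 1(d) |
|---|---|---|
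| $(0.5, 0.3, 0.1, 0.05, 0.05)$ | at least $56$ | at most $2.6$ |
| $(0.5, 0.15, 0.1, 0.1, 0.05, 0.05, 0.03, 0.02)$ | at least $92$ | at most $5.5$ |

For $p_i\propto2^{-i}$, the bound in Equation 4 is $2^{I-2}$, while $h(p)\le2$ and hence $\kappa(p)\le14$. Here a change of encoding removes an exponential loss.

For Zipf's law $p_i\propto i^{-\alpha}$ with fixed $\alpha>0$, a positive fraction of the probabilities lie in $[p_I,2p_I]$, and $h(p)\le\min(I,p_1/p_I)$. Thus $\kappa(p)$ has order $I^{\min(\alpha,1)}$, and a polynomial loss is unavoidable.

## 4 Discussion and conclusions

Our results address the questions of Zhang (2026) in three ways. First, the encoding in Theorem 2 is minimax up to a constant for every marginal, and Theorem 1 gives the exact limit at the least favorable marginals.

Second, the gain from non-Euclidean distances can be stated exactly. The metric $d_{ik}=(p_i^{-1}+p_k^{-1})/2$, $i\ne k$, has $\mathcal E(\nu)=\|\nu\|_p^2$, so its distance covariance in the sense of Lyons (2013) is $\chi^2$. This inverse-probability weighting is known, and appears for instance in the semi-distance covariance of Zhong et al. (2024). The minimax price of requiring Euclidean distances is therefore $\kappa(p)\kappa(q)$.

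Third, encodings that depend continuously on the sample marginals obey the same asymptotic bounds. Scores fitted to the joint table can do much better, as Theorem 4(c) shows.

Our criterion concerns exact recovery among many independent irrelevant features. It does not rank encodings by the area under the ROC curve at small $n$, so it does not contradict the simulations of Zhang (2026). The constants in Theorems 2–4 have not been optimized.

## 5 Appendix

We use three elementary facts.

- **(F1)** For any choice of origin, let $K_{ik}=\|u_i\|+\|u_k\|-d_{ik}$. Then $\mathcal E_u(\nu)=\nu^TK\nu$ on $V$. If $u_1=0$, the first row and column of $K$ vanish.
- **(F2)** For unit vectors $e,e'$, the function $r+r'-\|re-r'e'\|$ is nondecreasing in each of $r,r'\ge0$, by the triangle inequality.
- **(F3)** For symmetric $M$, the form $\nu^TM\nu$ on $V$ has trace $\sum_ip_iM_{ii}-p^TMp$ relative to $\|\cdot\|_p^2$. Indeed, $p$ is a unit normal to $V$ in the corresponding inner product.

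### 5.1 Proof of Lemma 1

By Hoeffding's inequality and $\log S=o(n)$, the sample marginals converge in probability, uniformly over the features. Let $\hat z^s_{ab}=\phi_a^T\widehat\Delta^s\psi_b$. Up to factors $1+o_P(1)$ that are uniform in $s$, Pearson's divergence is $\|\hat z^s\|_F^2$, and $\widehat{\mathrm{dCor}}{}^2$ is a fixed multiple of

$$
Q_s=\sum_{a,b}\lambda_a\mu_b(\hat z^s_{ab})^2.
$$

Since $\hat z^1=\delta_nz+O_P(n^{-1/2})$, we have $nQ_1/(2\log S)\to\lambda_1\mu_1\rho/L$ in probability.

Now let $s\ge2$ and condition on the responses. For a matrix $B$ with $\|B\|_F=1$,

$$
n\langle B,\hat z^s\rangle=\sum_{l=1}^n\phi(X^s_l)^TB\{\psi(Y_l)-\bar\psi\},
$$

where a bar denotes a sample mean. This is a sum $W_n$ of independent, centered, uniformly bounded variables, with variance $n(1+o(1))$. For such sums, Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2) give $\log P(W_n>x_n\sqrt n)\sim-x_n^2/2$ whenever $x_n\to\infty$ and $x_n=o(\sqrt n)$. Hence, for fixed $x>0$,

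$$
P\big(\sqrt n\langle B,\hat z^s\rangle>\sqrt{2x\log S}\ \big|\ Y_1,\dots,Y_n\big)=S^{-x+o(1)}.
$$

A union bound over $s$ and over an arbitrarily fine finite net of matrices $B$ gives $\max_{s\ge2}n\|\hat z^s\|_F^2\le(2+o_P(1))\log S$. Conditional independence gives $\max_{s\ge2}n(\hat z_{11}^s)^2\ge(2-o_P(1))\log S$. Therefore $\max_{s\ge2}nQ_s/(2\log S)\to\lambda_1\mu_1$, which proves the first claim. Taking all weights equal to one proves the second.

For Remark 1, the bias correction changes the squared distance covariances and variances by a uniform $O(1/n)$, which is $o(\log S/n)$. Encodings that are continuous in the sample marginals give quadratic forms converging uniformly in $s$ to a positive definite limit. They therefore change $Q_s$ by a factor $1+o_P(1)$. ∎

### 5.2 Proof of Lemma 2

Write $P=K-\mathrm{Id}$ as a Gram matrix, $P_{ik}=\langle x_i,x_k\rangle$. Write the mean of the $x_i$ as $\sqrt\alpha\,e$, with $e$ a unit vector. Then $\sum_{i,k}K_{ik}=m+m^2\alpha$, so we must show $\alpha\ge\gamma:=\gamma_m$. Since $\gamma_2=0$, we may assume $m\ge3$.

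Let $r_i=\|u_i\|=(1+\|x_i\|^2)/2$ and $s_i=1/(2r_i)$. For $i\ne k$ we have $d_{ik}=r_i+r_k-P_{ik}$. The law of cosines, with a direct check when $i=k$, gives

$$
\Big\langle\frac{u_i}{r_i},\frac{u_k}{r_k}\Big\rangle=-1+2(s_i+s_k)P_{ik}-2s_is_kP_{ik}^2+2s_i^2\mathbf 1\{i=k\}.
$$

The left side has a nonnegative average over $(i,k)$. Writing $\operatorname{ave}$ for the average over $i$, we obtain

$$
1\le4\sqrt\alpha\operatorname{ave}s_i\langle x_i,e\rangle-2\big\|\operatorname{ave}s_ix_ix_i^T\big\|_F^2+\frac2m\operatorname{ave}s_i^2.
$$

Put $t_i=s_i\langle x_i,e\rangle^2\in[0,1)$ and $\bar t=\operatorname{ave}t_i$. Then $s_i=1-s_i\|x_i\|^2\le1-t_i$, and so $s_i\langle x_i,e\rangle\le\sqrt{t_i(1-t_i)}$. The Frobenius norm above is at least $\bar t$. Consequently,

$$
1\le\operatorname{ave}\Big[4\sqrt{\alpha t_i(1-t_i)}+\frac2m(1-t_i)^2\Big]-2\bar t^{\,2}. \tag{5}
$$

Because $2/m<1$, some $t_i$ is positive.

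Suppose $\alpha<\gamma$, and define

$$
F_0(t)=4\sqrt{\gamma t(1-t)}+\frac2m(1-t)^2,\qquad F(t)=F_0(t)-2t^2.
$$

Since $\gamma\ge\gamma_3>0.15$, we have $F_0''\le-8\sqrt\gamma+4/m<0$, so both functions are concave. Equation 5 and Jensen's inequality give $1<F(\bar t)$. However, $(1+\gamma)^2=2-2/m$, so at $t_*=\gamma/(1+\gamma)$,

$$
F(t_*)=\frac{4\gamma+2\gamma^2+2/m}{(1+\gamma)^2}=1,\qquad F'(t_*)=\frac{2\{2-2/m-(1+\gamma)^2\}}{1+\gamma}=0.
$$

Thus $F\le1$ on $[0,1]$, a contradiction.

The centered regular simplex with unit edges has $r_i=(1+\gamma)/2$ and $K=\mathrm{Id}+\gamma\mathbf 1\mathbf 1^T$, which gives equality. ∎

### 5.3 Proof of Lemma 3

The identity follows from the law of cosines, and monotonicity from (F2). Write $1-\sqrt{1-x}=\sum_{j\ge1}c_jx^j$, where all $c_j>0$. Then

$$
G(r,r')=\sum_{j\ge1}c_j(4-s^2)^j\frac{(rr')^j}{(r+r')^{2j-1}}
=\sum_{j\ge1}\frac{c_j(4-s^2)^j}{(2j-2)!}\int_0^\infty t^{2j-2}\,(r^je^{-tr})\,(r'^je^{-tr'})\,dt.
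$$

Since $s\le2$, this is a nonnegative mixture of positive semidefinite kernels of rank one. ∎

### 5.4 Proof of Theorem 1

Let $m=I-1$ and $w_i=1/p_i$.

*Part (b).* Let $\epsilon=p_2$. Translate and scale the encoding so that $u_1=0$ and $\lambda_{I-1}=\epsilon$. By (F1), the matrix $K$ on categories $2,\dots,I$ satisfies the hypothesis of Lemma 2. The vector $\nu=(-m,1,\dots,1)$ has $\|\nu\|_p^2=m/(\epsilon p_1)$ and $\mathcal E_u(\nu)\ge m\kappa_I$. Hence $\lambda_1/\lambda_{I-1}\ge p_1\kappa_I$.

Conversely, put categories $2,\dots,I$ on a regular simplex with unit edges, and put $u_1$ at distance $r$ from all its vertices. Every $r\ge(1+\gamma_m)/2$ is possible. The eigenvalues are $\epsilon$, with multiplicity $m-1$, and $\epsilon p_1\{1+m(2r-1)\}$. We can choose $r$ to make the latter equal to $\epsilon\max\{1,p_1\kappa_I\}$.

*Part (d).* Unit vectors forming a centered regular simplex with $N$ vertices have $s=2/(1+\gamma_N)$. With $r_i=w_i/s$, Lemma 3 gives

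$$
r_i+r_k-d_{ik}=w_i\mathbf 1\{i=k\}+P_{ik}, \tag{6}
$$

where $P$ is positive semidefinite, $P_{ii}=\gamma_Nw_i$, and $P_{ik}\ge\gamma_N\min(w_i,w_k)$. Take $N=I$. Then $\lambda_{I-1}\ge1$, and (F3) gives

$$
\lambda_1\le1+\gamma_I\Big\{I-\sum_{i,k}\min(p_i,p_k)\Big\}=1+\gamma_I\sum_{i<k}|p_i-p_k|.
$$

*Part (a).* Letting $p_1\to1$ in (b) gives the lower bound. For the upper bound we distinguish two cases.

First suppose $1-p_1>2/m$, which forces $m\ge3$. Then

$$
\sum_{i<k}|p_i-p_k|=\sum_i(I+1-2i)p_i\le m-2(1-p_1)\le m-4/m.
$$

The sequence $\gamma_N$ is increasing and satisfies $\gamma_N=(1-2/N)/(2+\gamma_N)$. Therefore

$$
\Big(1-\frac4{m^2}\Big)\frac{\gamma_{m+1}}{\gamma_m}\le\frac{(m+2)(m-1)}{m(m+1)}<1,
$$

and (d) gives $\kappa(p)\le1+m\gamma_m=\kappa_I$.

Next suppose $1-p_1\le2/m$. Use the construction of Equation 6 for categories $2,\dots,I$ only, with $N=m$. We will place $u_1$ at distance $r_i+\beta$ from each $u_i$, where $\beta=w_1/2$. Let

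$$
\bar p=\frac{1-p_1}m,\qquad y_i=\beta\Big(\frac{p_i}{\bar p}-1\Big),\qquad x=\frac{m-1}m\sum_{i\ge2}y_ie_i.
$$

Since $\sum_{i\ge2}y_i=0$ and $\langle e_i,e_k\rangle=-1/(m-1)$ for $i\ne k$, we have $\langle x,e_i\rangle=y_i$. Also,

$$
\|x\|^2=\frac{m-1}m\sum_{i\ge2}y_i^2\le\beta^2(m-1)^2\le\beta^2+\frac{\beta(1+\gamma_m)}{\bar p}.
$$

The last inequality uses $2p_1/(1-p_1)\ge m-2$. Obtain $u_1$ by adding to $x$ a vector orthogonal to all $e_i$, so that $\|u_1\|^2$ equals the right side. Since $2r_ip_i=1+\gamma_m$,

$$
\|u_1-u_i\|^2=\|u_1\|^2-2r_iy_i+r_i^2=(r_i+\beta)^2.
$$

Applying (F1) with origin $u_1$ now gives

$$
\mathcal E_u(\nu)=\|\nu\|_p^2+\sum_{i,k\ge2}P_{ik}\nu_i\nu_k.
$$

The last sum lies between $0$ and $\big(\sum_{i\ge2}p_iP_{ii}\big)\|\nu\|_p^2=m\gamma_m\|\nu\|_p^2$. Hence $\kappa(p)\le\kappa_I$.

*Part (c).* Under the normalization $\lambda_{I-1}=1$, contrasts between two categories give

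$$
w_i+w_k\le2d_{ik}\le\lambda_1(w_i+w_k),\qquad i\ne k.
$$

We may work in $\mathbb R^{I-1}$ with $u_1=0$, so the infimum defining $\kappa(p)$ is attained by compactness. Thus $\kappa(p)=1$ exactly when the distances $w_i+w_k$ are Euclidean.

By Schoenberg (1935), distances are Euclidean if and only if $\sum_{i,k}x_ix_kd_{ik}^2\le0$ for all $x\in V$. With $y_i=w_ix_i$, this condition becomes $(\sum_iy_i)^2\le2\sum_iy_i^2$ for all $y$ with $p^Ty=0$. The maximum of $(\sum_iy_i)^2/\sum_iy_i^2$ on that subspace is $I-1/\sum_ip_i^2$, which proves (c). ∎

### 5.5 Proof of Theorem 2

Write $h=h(p)$. For the lower bound we may assume $h\ge2$. Choose $h$ categories with probabilities in $[t/2,t]$, where $t\le p_1/h$. Category 1 is not among them. Normalize so that $u_1=0$ and $\lambda_{I-1}=t$. The submatrix of $K$ on the chosen categories then satisfies the hypothesis of Lemma 2.

Let $\nu$ equal $1$ on these categories, $-h$ on category 1, and zero elsewhere. Then $\mathcal E_u(\nu)\ge h\kappa_{h+1}$ and $\|\nu\|_p^2\le2h/t+h^2/p_1\le3h/t$. Hence

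$$
\lambda_1/\lambda_{I-1}\ge\kappa_{h+1}/3\ge(\sqrt2-1)h/3\ge h/8.
$$

For the upper bound, apply Lemma 3 with $s=\sqrt2$ and $r_i=1/\min(p_i,\tau)$:

$$
\mathcal E_u(\nu)=\sqrt2\sum_ir_i\nu_i^2+\sum_{i,k}\nu_i\nu_kG(r_i,r_k).
$$

The first term lies between $\sqrt2\|\nu\|_p^2$ and $\sqrt2(h+1)\|\nu\|_p^2$, and the second is nonnegative. On $V$, the second term is unchanged if $G$ is replaced by

$$
\widetilde G(r,r')=G(r,r')-G(r,r_0)-G(r_0,r')+G(r_0,r_0),\qquad r_0=1/\tau.
$$

We have $\partial_r\partial_{r'}G=rr'(r^2+r'^2)^{-3/2}\ge0$. Together with the monotonicity of $G$, this gives $0\le\widetilde G\le G\le\min(r,r')$ for $r,r'\ge r_0$. Moreover, $\widetilde G(r_i,r_k)=0$ unless $p_i,p_k\le\tau$.

By the maximality of $h$, any interval $[t/2,t]$ contains at most $h$ of the probabilities not exceeding $\tau$. Grouping categories by powers of two, we get, for $p_i\le\tau$,

$$
\sum_k\sqrt{p_ip_k}\,\widetilde G(r_i,r_k)\le\sum_{k:\,p_k\le\tau}\sqrt{\frac{\min(p_i,p_k)}{\max(p_i,p_k)}}\le2h\sum_{j\ge0}2^{-j/2}<7h.
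$$

The norm of a symmetric nonnegative matrix is at most its largest row sum, so the second term is at most $7h\|\nu\|_p^2$. Therefore $\lambda_1/\lambda_{I-1}\le h+1+7h/\sqrt2\le7h$. ∎

### 5.6 Proof of Theorem 3

Put $u_1=0$ and $r_i=\|u_i\|$. For $i\ge2$, let $A_i=\{k:r_k\ge r_i\}$. Let $U,U'$ be independent copies of $u_X$ conditioned on $X\in A_i$, and let $e,e'$ be their directions. Since $E\|e-e'\|^2=2-2\|Ee\|^2\le2$, fact (F2) gives

$$
E\big(\|U\|+\|U'\|-\|U-U'\|\big)\ge r_i\,(2-E\|e-e'\|)\ge(2-\sqrt2)r_i.
$$

The left side is $\mathcal E_u(\nu)$, where $\nu$ is the conditional law on $A_i$ minus the point mass at category 1. As $\|\nu\|_p^2=1/p_1+1/p(A_i)$, we obtain

$$
r_i\le\frac{\lambda_1}{2-\sqrt2}\Big\{\frac1{p_1}+\frac1{p(A_i)}\Big\}. \tag{7}
$$

We claim that $\sum_{i\ge2}p_i/p(A_i)\le\sum_ip_i/T_i$. If the categories are listed by increasing radius, $p(A_i)$ is at least the tail sum starting at $i$. The sum of the ratios of probabilities to tail sums is largest when the probabilities are listed in decreasing order. Indeed, if adjacent probabilities $x\ge y$ are followed by total mass $T$, putting $x$ first rather than second adds

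$$
\frac{xy(x-y)}{(x+y+T)(x+T)(y+T)}\ge0.
$$

This proves the claim. By (F3) and Equation 7,

$$
\sum_a\lambda_a=\sum_{i,k}p_ip_kd_{ik}\le2\sum_ip_ir_i\le(2+\sqrt2)R(p)\lambda_1.
$$

For $\Delta^\circ$, the matrix $z_{ab}=\langle\phi_a,\psi_b\rangle_{L^2(p)}$ is orthogonal. Hence $\chi^2(\Delta^\circ)=I-1$ and $\mathrm{dCov}^2(\Delta^\circ)\le\mu_1\sum_a\lambda_a$. This proves the lower bound on the loss.

For the upper bound take $v=u$, so that $\mathrm{dCov}^2(\Delta^\circ)=\sum_a\lambda_a^2$. It suffices to show $R(p)\le320M$, where $M=\sup_u\sum_a\lambda_a^2/\lambda_1^2\ge1$. By continuity, we may use encodings in which some points coincide.

First, merge the categories into $N$ groups with masses in $[p_1,3p_1]$. To do so, close each group once its mass reaches $p_1$, and add any remainder to the last group. One-hot encoding of the groups has $N-1$ nonzero eigenvalues. They are $\sqrt2$ times those of the covariance matrix of the group indicators, which lie in $[p_1,3p_1]$ by interlacing. Thus $M\ge(N-1)/9$, and

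$$
1/p_1\le3N\le30M.
$$

Second, we use a dyadic version of the tail weighting of Anderson & Darling (1952). Let $i_0=1$, and let $i_{j+1}$ be the first index with $T_{i_{j+1}}\le T_{i_j}/2$. Stop at $i_{N'}$, when no further index exists. The indices from one $i_j$ up to the next, or to the end, contribute at most $2$ to $\sum_ip_i/T_i$. This sum is therefore at most $2(N'+1)$.

If $N'\ge1$, the one-dimensional encoding $u_k=\sum_{j\ge1}\mathbf 1\{k\ge i_j\}/(2T_{i_j})$ has

$$
\mathcal E_u(\nu)=\sum_{j=1}^{N'}\frac1{T_{i_j}}\Big(\sum_{k\ge i_j}\nu_k\Big)^2.
$$

Its nonzero eigenvalues are those of the covariance matrix of the variables $\mathbf 1\{X\ge i_j\}/\sqrt{T_{i_j}}$. That matrix has diagonal entries at least $1/2$, and its $(j,j')$ entry lies in $[0,2^{-|j-j'|/2}]$. Hence $\lambda_1\le6$ and $\sum_a\lambda_a^2\ge N'/4$, so $N'\le144M$. It follows that $\sum_ip_i/T_i\le290M$ and $R(p)\le320M$. ∎

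### 5.7 Proof of Theorem 4

Scale the encodings so that $\lambda_1=\mu_1=1$. Below, $C_1,C_2$ are absolute constants that do not depend on $c$ or $C$. By Theorem 3, both $\sum_a\lambda_a$ and $\sum_b\mu_b$ are at most $C_1\log m$.

*Step 1: the denominators.* Let $\mathcal A$ be the event that every sample marginal probability, of the response and of all features, lies between $1/2$ and $3/2$ times its true value. For large $C$, Chernoff's bound gives

$$
P(\mathcal A^c)\le2(S+1)(m+1)e^{-n/(24m)}\le0.02.
$$

On $\mathcal A$, the min-max principle places every sample eigenvalue between $1/2$ and $3/2$ times the true one. The sample distance variances of any two features then differ by a factor of at most $3$.

*Step 2: the signal.* In (a), Section 5.6 gives $\mathrm{dCov}^2\le C_1\log m/(4m^2)$.

For (b), we use paired sign perturbations, as in Paninski (2008). Take the $m/2$ rare categories nearest to $u_1$. They have $p(A_i)\ge1/4$, so $r_i<11$ by Equation 7. Pair them, and let $f$ equal $\pm(1,-1)$ on each pair, with independent fair signs. With $pf=(p_if_i)_i$,

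$$
E\,\mathcal E_u(pf)=\sum_{\text{pairs }\{i,k\}}\frac{2d_{ik}}{4m^2}<\frac3m.
$$

Fix $f$ with $\mathcal E_u(pf)<3/m$, and choose $g$ from $v$ in the same way. The resulting table has $\mathrm{dCov}^2=\mathcal E_u(pf)\mathcal E_v(pg)<9/m^2$.

In both cases, $n\,\mathrm{dCov}^2\le C_2c\log S$ and $\pi_{ij}\le2p_ip_j$.

*Step 3: the relevant feature.* Let $\Phi=(\sqrt{\lambda_a}\phi_a(X^1))_a$ and $\Psi=(\sqrt{\mu_b}\psi_b(Y))_b$. By Equation 2,

$$
\widehat{\mathrm{dCov}}(X^1,Y)=\big\|\overline{\Phi\Psi^T}-\bar\Phi\bar\Psi^T\big\|_F.
$$

Both vectors are centered, and $\pi_{ij}\le2p_ip_j$ gives $E\|\Phi\|^2\|\Psi\|^2\le2C_1^2\log^2m$. Therefore

$$
E\,\widehat{\mathrm{dCov}}(X^1,Y)\le\mathrm{dCov}+\big(\sqrt{2/n}+1/n\big)C_1\log m.
$$

Let $k=\lfloor(\log S)/8\rfloor\ge(\log S)/16$. For small $c$ and large $C$, Markov's inequality shows that, with probability at least $0.95$,

$$
\widehat{\mathrm{dCov}}(X^1,Y)<\tfrac12\sqrt{k/(32n)}. \tag{8}
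$$

*Step 4: the irrelevant features.* Condition on responses whose marginal satisfies the bounds in $\mathcal A$, and put $b_l=\psi_1(Y_l)-\bar\psi_1$. For $s\ge2$,

$$
\widehat{\mathrm{dCov}}(X^s,Y)\ge|W|/n,\qquad W=\sum_lb_l\phi_1(X_l^s).
$$

Let $W'$ be computed from an independent copy of this feature.

Form $k$ disjoint blocks, each with exactly $\lfloor np_j/(2k)\rfloor\ge np_j/(4k)$ observations from each response category $j$. Their contributions $\eta_1,\dots,\eta_k$ to $W-W'$ are independent, symmetric and identically distributed, with variance

$$
\sigma^2=2\sum_{l\in\text{block}}b_l^2\ge\frac n{2k}.
$$

We have $|\phi_1|\le\sqrt{2m}$, and each block has at most $n/k\le m^2$ observations when $c\le1/16$. The Cauchy–Schwarz inequality gives $|\eta_1|\le2m^{3/2}\sigma\le m^2\sigma$.

There is a $t\in[1/2,m^2]$ with $P(\eta_1\ge t\sigma)\ge1/(16t^3)$, since otherwise

$$
1=\frac{E\eta_1^2}{\sigma^2}\le\frac14+\int_{1/2}^\infty\frac{4t}{16t^3}\,dt=\frac34.
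$$

Let $N=\lceil k/(2t)\rceil\le k$. Consider the event that $\eta_1,\dots,\eta_N\ge t\sigma$ and that the remaining part of $W-W'$, which is symmetric, is nonnegative. On this event, $W-W'\ge k\sigma/2\ge\sqrt{nk/8}$. Since $\log(16t^3)\le4t$, its probability is at least $e^{-2k}/(32m^6)$. Thus, for large $C$,

$$
P\big(|W|\ge\sqrt{nk/32}\big)\ge\frac{e^{-2k}}{64m^6}\ge S^{-1/2}.
$$

The irrelevant features are conditionally independent. Except with probability $e^{-(S-1)/\sqrt S}\le0.02$, one of them has $\widehat{\mathrm{dCov}}\ge\sqrt{k/(32n)}$. If $\mathcal A$ and Equation 8 also hold, its squared distance covariance is more than four times that of $X^1$, so its distance correlation is larger. This proves the lower bounds in (a) and (b).

*Step 5: the successful procedures.* In (a), the event $X^s=Y\ne1$ has probability $1/(4m)$ for $s\ge2$, and at least $15/(32m)$ for $s=1$. By Chernoff's bound and a union bound, the cutoff $3n/(8m)$ separates the counts with probability at least $0.9$ when $n\ge Cm\log S$.

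For (c), one-hot encoding gives $\widehat{\mathrm{dCov}}=\sqrt2\|\widehat\Delta\|_F$, and every table in $\mathcal F$ has $\|\Delta\|_F=1/(8m)$. For each feature,

$$
\|\widehat\Delta-\Delta\|_F\le\|\hat\pi-\pi\|_F+\|\hat p-p\|+\|\hat q-q\|.
$$

Each term has mean at most $n^{-1/2}$, and changes by at most $\sqrt2/n$ when one observation changes. If $n\ge Cm^2\log S$, McDiarmid's inequality bounds the sum by $1/(32m)$ for all features, with probability at least $0.95$. Step 1 then gives success.

Finally, $\max_{f,g\in\{\pm1\}^I}f^T\Delta g$ equals $1/16$ for the relevant feature and zero for the others. Apply Hoeffding's inequality to the sample means of $f(X^s)g(Y)$, $f(X^s)$ and $g(Y)$, with a union bound over the $4^IS$ choices of $(f,g,s)$. If $n\ge C(m+\log S)$, all these sample covariances are within $1/64$ of their true values with probability at least $0.9$, and the statistic succeeds. ∎
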